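# Limits of End-to-End Learning with Quadratic Surrogates: Lower Bounds for Matching and Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end methods for linear programs often train a forecast through a quadratically regularized solver and then pass it to the exact solver. ProjectNet (Cristian et al. 2025) learns the matrix of the regularizer. We ask how much any symmetric positive definite matrix can achieve. Our measure is the transfer constant, the worst-case factor by which regret grows when the exact solver replaces the surrogate.

For a constant matrix and a surrogate solved to convergence, the transfer constant is infinite on n×n matching once n ≥ 10⁶. On shortest paths through n layers of four nodes, its best value is 2^{Θ(n)}, and the least condition number that makes it finite is 2^{Θ(n²)}. Both quantities fall to O(n) if the matrix may be any continuous function of the forecast. For such matrices, over polytopes of dimension d ≥ 2 in their best affine coordinates, the worst-case threshold for the condition number is exactly (d+√(d²−1))².

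## 1. Introduction

A planner who routes vehicles or assigns workers must forecast costs before optimizing. End-to-end learning trains the forecast on the cost of the resulting decision. The solution of a linear program is piecewise constant in the forecast, so training commonly uses a smoothed solver, and the exact solver is restored at deployment.

For example, consider assigning five workers to five jobs, with regularizer $\frac\lambda2\|w\|_2^2$. Suppose the only true cost is one unit for giving job 5 to worker 5. Let the forecast cost be $-\lambda X$, where

$$X=\begin{pmatrix}\tfrac34 I_4&\tfrac14\mathbf 1\\ \tfrac14\mathbf 1^\top&0\end{pmatrix}.$$

The surrogate returns $X$, which has zero regret, so training has nothing to correct. The exact solver returns the identity, whose $X$-weight is $3$, against at most $11/4$ for any other assignment. This is a worst possible decision, and the example works for every $\lambda>0$.

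ProjectNet replaces $\lambda I$ by a learned matrix $L$, either constant or dependent on the forecast. Cristian et al. (2025) bound the surrogate's regret by the largest eigenvalue of $L$, and its convergence rate by the condition number. Their Theorem 1 then bounds the loss at deployment by $\epsilon_1+\epsilon_2$, where $\epsilon_2$ is the surrogate's error at the trained model's own forecasts. We determine when a good choice of $L$ can remove this last term.

We consider linear objectives, symmetric positive definite matrices and exact projections. Statements concern the converged surrogate unless a depth is specified. The contributions are the following.

1) **The price of changing solvers.** The term $\epsilon_2$ can be replaced by a multiplicative factor. The best factor valid for all distributions and model classes is the transfer constant.

2) **Impossibility for matching.** For $n\ge10^6$, every constant $L$ has infinite transfer constant on $n\times n$ matching. A two-parameter linear model exhibits the failure at all regularization strengths at once.

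3) **Tight bounds for shortest paths.** With $n$ layers of four nodes, the best constant $L$ has transfer constant $2^{\Theta(n)}$. Condition number $2^{\Theta(n^2)}$ is necessary and sufficient for a finite value.

4) **A sharp threshold for input-dependent matrices.** For continuous $L(\cdot)$ in dimension $d\ge2$, with the best affine coordinates, the worst-case threshold for the condition number is $(d+\sqrt{d^2-1})^2$. With a feasible starting point and the standard step size restriction, some polytopes require depth $d^2$.

### 1.1. Related Literature

**Training through smoothed solvers.** Quadratic smoothing for end-to-end learning is due to Wilder et al. (2019). Mandi et al. (2025) show that its gradients vanish on large regions, and Lin et al. (2026) study Legendre regularizers as an alternative. Our lower bounds concern global minimizers of the training loss, so a better training algorithm does not avoid them.

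**Calibration.** Inequalities between surrogate and true regret are standard in classification (Bartlett et al. 2006). For softmax with the expected loss, Mao et al. (2023) obtain a factor equal to the number of classes. The transfer constant is the analogous quantity for a polytope. Elmachtoub and Grigas (2022), Liu and Grigas (2021) and Ho-Nguyen and Kılınç-Karzan (2022) study the calibration of convex losses such as SPO+.

**Perfectly centered polytopes.** Our necessary condition is a weak form of perfect centering (Broadie 1985, Fukuda and Weibel 2007). Dobbins (2017) constructs a polygon with no perfectly centered projective image, and a 4-polytope with no perfectly centered realization.

The closest work is González-Sanz et al. (2024). They show that support monotonicity under Euclidean regularization fails on the Birkhoff polytope for $n\ge5$, and our opening example is close to their counterexample. That result concerns one inner product. We exclude every inner product on large Birkhoff polytopes, and find the necessary distortion for layered flow polytopes. We know of no earlier result of either kind.

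**Paper organization.** Section 2 introduces the transfer constant. Section 3 treats constant matrices, and Section 4 treats input-dependent ones.

## 2. End-to-end learning framework with a surrogate solver

Let $\mathcal P$ be a polytope of dimension $d\ge1$. The regret of $w\in\mathcal P$ under cost $u$ is $r_u(w)=u^\top w-\min_{w'\in\mathcal P}u^\top w'$. For a forecast $\nu$, let $w^*(\nu)$ be any minimizer of $\nu^\top w$.

Let $L(\nu)$ be symmetric and continuous in $\nu$, with eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and put $\kappa=\overline\lambda/\underline\lambda$. The converged ProjectNet is

$$\hat w_L(\nu)=\arg\min_{w\in\mathcal P}\ \nu^\top w+\tfrac12(w-c)^\top L(\nu)(w-c).$$

We have absorbed the regularization weight into $L$. We allow any *anchor* $c$, whereas Cristian et al. use $c=0$.

The depth-$T$ network $\hat w_{L,T}(\nu)=w_T$ is given by

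$$w_0=c,\qquad w_{t+1}=\pi_{\mathcal P}\big(w_t-\eta\nu-\eta L(\nu)(w_t-c)\big),\qquad 0<\eta\le1/\overline\lambda .$$

The update is a contraction. With $\Delta=\max_{w\in\mathcal P}\|w-c\|_2$, this gives

$$\|\hat w_{L,T}(\nu)-\hat w_L(\nu)\|_2\le\Delta(1-\eta\underline\lambda)^T. \tag{1}$$

A *surrogate* is a continuous map $\hat w$ into $\mathcal P$ with $r_\nu(\hat w(t\nu))\to0$ as $t\to\infty$, for every $\nu$. Both maps above are surrogates, because at $t\nu$ each minimizes $t\nu^\top w$ plus a term that is bounded uniformly in $t$.

**Definition 1 (Transfer constant).** $C(\hat w)$ is the least $C$ such that
$$r_u(v)\le C\,r_u(\hat w(\nu))$$
for all $u$, all $\nu$, and all $v$ optimal for $\nu$. It is $\infty$ if no such $C$ exists.

Each optimal vertex for $\nu$ is the unique optimum of arbitrarily close forecasts. It therefore suffices to test forecasts with a unique optimum, and tie-breaking plays no role.

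Let $s_i$ be the facet slacks of $\mathcal P$, normalized to have unit gradients. Each $s_i$ is a regret function, and by duality each $r_u$ is a nonnegative combination of them. Hence $1/C(\hat w)=\inf s_i(\hat w(\nu))/s_i(v)$, over all $i$, $\nu$ and optimal vertices $v$ with $s_i(v)>0$. If $h$ is the least positive slack of a vertex, then

$$\big|1/C(\hat w)-1/C(\hat w')\big|\le\sup_\nu\|\hat w(\nu)-\hat w'(\nu)\|_2/h. \tag{2}$$

For a distribution of features and costs $(x,u)$, put $\bar u(x)=\mathbb E[u\mid x]$ and

$$\mathcal R(f)=\mathbb E\,r_{\bar u(x)}(w^*(f(x))),\qquad \hat{\mathcal R}(f)=\mathbb E\,r_{\bar u(x)}(\hat w(f(x))).$$

Let $f^*$ and $\hat f$ minimize $\mathcal R$ and $\hat{\mathcal R}$ over a model class. Let $\epsilon_1$ and $\epsilon_2$ be the values of $\mathbb E|u^\top(w^*(f(x))-\hat w(f(x)))|$ at $f^*$ and $\hat f$. Theorem 1 of Cristian et al. states that $\mathcal R(\hat f)\le\mathcal R(f^*)+\epsilon_1+\epsilon_2$.

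**Theorem 1 (Price of changing solvers).** *Let $\hat w$ be a surrogate. If $C(\hat w)<\infty$, then for every distribution and model class,*
$$\mathcal R(\hat f)\le C(\hat w)\,\big(\mathcal R(f^*)+\epsilon_1\big).$$
*If $1\le C'<C(\hat w)$, there are a distribution on two contexts, a convex one-parameter class and a minimizer $f^*$ such that every $\hat f$ has $\mathcal R(\hat f)>C'(\mathcal R(f^*)+\epsilon_1)$.*

*Proof.* The first claim follows from $\mathcal R(\hat f)\le C\hat{\mathcal R}(\hat f)\le C\hat{\mathcal R}(f^*)$.

For the second, choose $\nu$ with unique optimum $v$, a cost $u$ with $r_u(v)=1$, and $\beta$ with $r_u(\hat w(\nu))<\beta<1/C'$. Let $e$ be a cost with $\max_{\mathcal P}r_e=1$. Take two equally likely contexts with costs $u$ and $\beta e$, and forecasts

$$f_\theta=\big((1-\theta)\nu+\theta Mu,\ (M-\theta M^3)e\big),\qquad\theta\in[0,1].$$

Let $M\to\infty$.

- If $\theta<2/M^2$, the first forecast is within $O(1/M)$ of $\nu$, so $2\mathcal R(f_\theta)\ge1$.
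- If $\theta\ge2/M^2$, the second context gives $2\mathcal R(f_\theta)\ge\beta$ and $2\hat{\mathcal R}(f_\theta)\ge\beta-o(1)$, uniformly in $\theta$.

Since $2\hat{\mathcal R}(f_0)\to r_u(\hat w(\nu))<\beta$, every $\hat f$ is in the first case. Since $2\mathcal R(f_1)=\beta$, we may take $f^*=f_1$, and then $\epsilon_1\to0$. ∎

## 3. Meta-Optimization with a Constant Matrix

In this section we move the origin to $c$ and write $\langle a,b\rangle=a^\top Lb$, with norm $\|\cdot\|$. For a nonempty face $F$, let $p_F$ be its point of least norm. Call $\mathcal P$ *weakly centered* if

$$\langle p_F,w\rangle\le\|p_F\|^2\qquad\text{for all faces }F\text{ and all }w\in\mathcal P. \tag{3}$$

Minimality of $p_F$ gives the reverse inequality on $F$. Thus (3) implies equality on $F$, and $p_F\perp F-F$. Faces of a weakly centered polytope are weakly centered.

### 3.1. Analytical properties

**Lemma 1.** *If $\mathcal P$ is not weakly centered, there is a forecast $\nu$ with a unique optimum $v$ such that some facet contains $\hat w_L(\nu)$ but not $v$. In particular, $C(\hat w_L)=\infty$.*

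*Proof.* Let $p=p_F$ violate (3), and let $G$ be the smallest face containing $p$. The function $\langle p,\cdot\rangle$ is minimized over $F$ at $p$, so it is constant on $G$. Hence no point of $G$ is optimal for the forecast $-Lp$.

Consider the forecasts $-Lx-y$, with $x\in G$ and $y$ in the Euclidean outer normal cone of $G$. At each of them the surrogate returns $x\in G$. They form a convex set containing $-Lp$, and this set is full-dimensional because $L$ is positive definite. So it contains forecasts with a unique optimum arbitrarily near $-Lp$. For a near enough forecast, that optimum is also optimal for $-Lp$, and so lies outside $G$. ∎

**The layered network.** Take a source, $n$ layers of four nodes and a sink, with all arcs between consecutive layers. Let $\mathcal P_n$ be its unit flow polytope. The vertices are the paths, and a face consists of the flows supported on a given set of arcs. Lemmas 2–4 apply to any weakly centered affine copy of $\mathcal P_n$.

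A *move* in an interval $W$ of layers is the difference of two paths that visit the same nodes outside $W$. Let $\tau(W)$ be the largest norm of such a move. Put $\rho_m=\tau(\{m,\dots,n\})$, which is nonincreasing in $m$.

Applying (3) to vertices shows that whenever $p$ and $p+z$ are paths,

$$-\|z\|^2\le\langle p,z\rangle\le0. \tag{4}$$

We use three facts.

**(A)** Let $z$ be a move in $W$, and let $W^+$ add the neighboring layers to $W$. Then $|\langle w,z\rangle|\le\tau(W^+)\|z\|$ for all $w\in\mathcal P_n$.

Indeed, a path $w$ can be changed within $W^+$ into a path $p$ for which $p+z$ is a path. Both $p$ and $p+z$ are within $\tau(W^+)$ of $w$, and $\langle p,z\rangle\le0\le\langle p+z,z\rangle$.

**(B)** Call nonzero moves $z_1,\dots,z_k$ *independent* if, for some path $p$, every $p+\sum_{i\in I}z_i$ is a path. Then $\sum_{j\ne i}|\langle z_i,z_j\rangle|\le\|z_i\|^2$.

This follows from (4), applied with $z=z_i$ to every $I\not\ni i$. The Gram matrix of the normalized moves is thus similar to a matrix with absolute row sums at most 2, so its eigenvalues are at most 2. Consequently, any orthogonal projection $Q$ with a two-dimensional kernel satisfies $\sum_i\|Qz_i\|^2/\|z_i\|^2\ge k-4$.

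**(C)** For $m<n$, some two internally disjoint routes from a common node of layer $m$ to the sink differ by a vector of norm at least $\rho_{m+1}/2$.

To see this, take a pair attaining $\rho_{m+1}$ and compare each route with a third that avoids both.

Now group the layers into *blocks* of five, ignoring any remainder. The *scale* $\tau_j$ of block $j$ is $\tau$ of its middle three layers. Moves in the middles of different blocks are independent. Let $m_j$ be the last layer of block $j$, and let $K=10^4$.

**Lemma 2.** *If block $j$ is preceded by at least $3K$ blocks of scale at least $\tau_j$, then*
$$\sum_{k>j}\tau_k^2\ \le\ \rho_{m_j}^2\ \le\ 48^2\tau_j^2 .$$

*Proof.* For the first inequality, take a largest move $z_k$ in each later block. Every sum $\sum\pm z_k$ is a move, and its mean squared norm under random signs is $\sum\tau_k^2$.

For the second, write $\tau=\tau_j$. Let $b_1,b_2$ be internally disjoint routes to the sink from a node $o$ in the middle layer of block $j$, and put $B=b_1-b_2$. By (C), it suffices to show that $\|B\|\le24\tau$.

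*Three well-separated routes.* We build internally disjoint routes $a_1,a_2,a_3$ from the source to $o$. Assign $K$ of the given blocks to each route. In an assigned block, the route may follow either side of a largest move, while the other two routes use nodes that the move avoids. Elsewhere, fix the three routes.

Choose all sides to maximize the volume spanned by $a_1-a_3$, $a_2-a_3$ and $B$. These vectors are always linearly independent. For $\{i,i',i''\}=\{1,2,3\}$, let $H_i$ be the distance from $a_i-a_{i'}$ to $\operatorname{span}(a_{i'}-a_{i''},B)$. This span does not depend on the sides chosen for $a_i$, so those sides maximize $H_i$. Comparing with random sides and using (B),

$$H_i^2\ge\tfrac14(K-4)\tau^2\ge(48\tau)^2 .$$

*A face that cuts across a prism.* The six paths $v_{ik}=a_ib_k$ span a prism $Y$. A point of $Y$ has weights $\alpha_i$ on the $a_i$ and $\beta_k$ on the $b_k$. Let $y^*$ be its point of least norm, and relabel so that $\alpha_1^*\le\frac13$ and $\beta_1^*\ge\frac12$.

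Let $z$ be the move that reroutes $v_{11}$ through another node in the layer of $o$. Then $F=\operatorname{conv}\{v_{11}+z,v_{22},v_{32}\}$ is a face. Write $p_F=y+tz$, where $y\in Y$ has $\alpha_1=\beta_1=t$.

By (3), the function $\sigma(w)=\|p_F\|^2-\langle p_F,w\rangle$ is nonnegative on the polytope and vanishes on $F$. By (A), $\sigma(v_{11})=\langle p_F,z\rangle\le\tau^2$. The identities $v_{i1}+v_{12}=v_{11}+v_{i2}$, for $i=2,3$, then give $\sigma\le\tau^2$ on $Y$. Therefore

$$\|y-y^*\|^2\le\langle y,y-y^*\rangle=\sigma(y^*)-\sigma(y)-t\langle z,y-y^*\rangle\le\tau^2+\tau\|y-y^*\|,$$

and so $\|y-y^*\|\le2\tau$.

*Comparing coordinates.* Write $y-y^*=\sum_i\xi_ia_i+\zeta B$, with $\sum_i\xi_i=0$. We have $|\xi_i|\le2\tau/H_i\le\frac1{24}$. Since $\xi_1-\zeta=\beta_1^*-\alpha_1^*\ge\frac16$, we also have $|\zeta|\ge\frac18$.

The vector $\sum_i\xi_ia_i$ is $\max_i|\xi_i|$ times a convex combination of differences $a_i-a_{i'}$. By (B), $|\langle a_i-a_{i'},B\rangle|\le\|B\|^2$. Hence

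$$2\tau\|B\|\ge|\langle y-y^*,B\rangle|\ge\big(\tfrac18-\tfrac1{24}\big)\|B\|^2,$$

which gives $\|B\|\le24\tau$. ∎

### 3.2. Maximum matching

Lemma 2 restricts the order in which large and small blocks can appear. A matching polytope contains every order at once.

**Theorem 2 (No constant matrix for matching).** *Let $n\ge10^6$, and let $\mathcal P$ be the polytope of $n\times n$ doubly stochastic matrices, or of doubly substochastic ones. For every constant symmetric positive definite $L$ and every anchor, $\mathcal P$ is not weakly centered, and $C(\hat w_L)=\infty$.*

In particular, these Birkhoff polytopes have no perfectly centered affine image.

*Proof.* The first polytope is a face of the second, so it suffices to treat the first. Suppose it is weakly centered.

Reserve one index as both source and sink. From the other indices form $3K+1+2305$ blocks, each with five layers of four indices. This uses fewer than $10^6$ indices.

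Any ordering of the blocks defines a layered network. Consider the permutations supported on its arcs and on the loops $(i,i)$ at unreserved indices. Each follows one path of the network and fixes all other indices. They therefore span a face that is an affine copy of a layered flow polytope.

A move in the middle of a block changes only entries indexed by that block, so the scales do not depend on the ordering. Put a block of least scale $\tau>0$ in position $3K+1$. Lemma 2 gives $2305\tau^2\le48^2\tau^2=2304\tau^2$, a contradiction. Lemma 1 now gives $C(\hat w_L)=\infty$. ∎

**Corollary 1 (Weaker regularization does not help).** *In the setting of Theorem 2, let $0<\beta<1$. There are three equally likely contexts, with regrets in $[0,1]$, and a model linear in $\theta\in\mathbb R^2$, such that for every $\lambda>0$ and every minimizer $\hat f$ obtained with $\hat w_{\lambda L}$,*
$$\hat{\mathcal R}(\hat f)=0,\qquad\mathcal R(\hat f)\ge1/3,\qquad\mathcal R(f^*)\le\beta/3 .$$

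*Proof.* Take $\nu$ and $v$ from Lemma 1, and let $r_u$ be the slack of the facet given there. All facet slacks of these polytopes can be scaled to take values $0$ and $1$ at vertices, so we may assume $r_u(v)=1=\max_{\mathcal P}r_u$.

Choose $e$ with $\max_{\mathcal P}r_e=1$ and a unique optimum different from $\hat w_L(0)$. Use costs $u,\beta e,\beta e$ and forecasts

$$\theta_1\nu+\theta_2u,\qquad(\delta\theta_1+\theta_2)Me,\qquad(\delta\theta_1-\theta_2)Me .$$

Choose $\delta>0$ so that $v$ is the unique optimum of $\nu+su$ for $|s|\le\delta$. Then choose $M$ so large that $\hat w_L(\delta Me)$ is the optimum of $e$.

The parameter $(\lambda,0)$ has zero training regret. For $t\le0$, optimality gives $r_e(\hat w_{\lambda L}(te))\ge r_e(\hat w_L(0))>0$. So every minimizer has $|\theta_2|<\delta\theta_1$, and deploys $v$ in the first context. The parameter $(0,1)$ has deployed regret $\beta/3$. ∎

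### 3.3. Shortest path

**Theorem 3 (Tight bounds for shortest paths).** *There are absolute constants $a>0$ and $n_0$ such that the following hold on $\mathcal P_n$ for $n\ge n_0$.*

1. *For every constant symmetric positive definite $L$ and every anchor, $C(\hat w_L)\ge2^{an}$. Moreover, $C(\hat w_L)=\infty$ unless the condition number of $L$ is at least $2^{an^2}$.*
2. *With anchor $0$, some diagonal $L$ of condition number at most $4^{(n+1)^2}$ has $C(\hat w_L)\le8^{n+1}$.*

For linear objectives, the convergence factor in Cristian et al. is $1-1/\kappa$. So for a constant matrix with finite transfer constant, their bound needs $2^{\Omega(n^2)}$ iterations to halve the error. For the remaining matrices, (1) and (2) give the following.

**Corollary 2 (Finite depth).** *If $C(\hat w_L)=\infty$, then $C(\hat w_{L,T})\ge(h/\Delta)(1-\eta\underline\lambda)^{-T}$ for all $T\ge1$.*

The proof of Theorem 3 alternates between two effects. A node that carries little flow forces $\rho_m$ to fall quickly. A quick fall in $\rho_m$ produces a node that carries still less flow.

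A *prefix set* in layer $m$ is a set $A$ of routes from the source to layer $m$ whose union contains no other such route. A face *extends* $A$ if the initial segments of its paths are exactly the members of $A$. A *completion* of a member is a convex combination of paths that begin with it.

**Definition 2 (Ladder).** For $0<\varepsilon\le1$, an *$\varepsilon$-ladder* in layer $m$ is a prefix set $A=\{a_0,\dots,a_k\}$ in which $a_k$ alone ends at its endpoint $\ell$, and such that:

- **(S)** $\|\sum_i\gamma_iv^i\|\ge3\rho_m\|\gamma\|_1$ whenever $v^i$ is a completion of $a_i$ and $\sum_i\gamma_i=0$;
- **(W)** for every face $F$ extending $A$, the flow $p_F$ sends at most $\varepsilon$ through $\ell$.

A single route is a $1$-ladder. An $\varepsilon$-ladder also gives one in every later layer: extend $a_k$ through one node and all other members through a second node.

**Lemma 3.** *If layer $m\le n-4$ has an $\varepsilon$-ladder, then $\rho_{m+4}\le10\sqrt\varepsilon\,\rho_m$.*

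*Proof.* Fix distinct nodes $o,o'$ in layer $m+1$. A *tail* is a choice of nodes in layers $m+2,\dots,n$. Let $U$ be the span of the differences of the paths $a_i\,o\,b$. It does not depend on the tail $b$. Let $\Pi$ be the orthogonal projection onto $U^\perp$, and put

$$Y(b)=\Pi(a_k\,o\,b),\qquad Y'(b)=\Pi(a_k\,o'\,b),\qquad E=\varepsilon\rho_m^2 .$$

The convex hull $\mathcal Y$ of all these vectors has diameter at most $\rho_m$.

By (C), there are tails $b,\tilde b$ that agree in layers $m+2$ and $m+3$, are disjoint afterwards, and differ by a move $Z$ with $\|Z\|\ge\rho_{m+4}/2$. Let $g$ be a tail disjoint from both. Put $Z'=\Pi Z=Y(b)-Y(\tilde b)=Y'(b)-Y'(\tilde b)$.

*Test faces.* Let $H$ be a single tail or $\{b,\tilde b\}$. Let $g'$ be a tail that either is disjoint from all members of $H$ or satisfies $H=\{g'\}$. The paths $a_i\,o\,b'$, for $0\le i\le k$ and $b'\in H$, together with $a_k\,o'\,g'$, span a face $F$ extending $A$.

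Since $p_F\perp U$, property (W) gives $p_F=\Pi p_F=(1-t)q+tY'(g')$, with $q\in\operatorname{conv}Y(H)$ and $t\le\varepsilon$. Thus $\|p_F-q\|\le\varepsilon\rho_m$, and (3) yields

$$\langle q,X-X'\rangle\ge-E\qquad\text{for }X\in\operatorname{conv}\big(Y(H)\cup\{Y'(g')\}\big),\ X'\in\mathcal Y. \tag{5}$$

We apply (5) in four ways.

(i) Take $H=\{g\}$, with $g'=b$ and then $g'=\tilde b$. This gives $|\langle Y(g),Z'\rangle|\le E$.

(ii) Take $H=\{g'\}$. This gives $|\langle Y(g'),Y'(g')-Y(g')\rangle|\le E$ for every tail $g'$. The vector $Y'(g')-Y(g')$ depends only on the first node of $g'$. Apply the bound to $b$ and $\tilde b$, with their first node replaced by that of $g$, and subtract. We obtain $|\langle Z',Y'(g)-Y(g)\rangle|\le2E$. With (i), $|\langle Z',Y'(g)\rangle|\le3E$.

(iii) Take $H=\{b\}$ and $g'=g$. Then $\big|\|Y(b)\|^2-\langle Y(b),Y'(g)\rangle\big|\le E$, and likewise for $\tilde b$. With (ii), $\big|\|Y(b)\|^2-\|Y(\tilde b)\|^2\big|\le5E$.

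(iv) Take $H=\{b,\tilde b\}$ and $g'=g$, and write $q=sY(b)+(1-s)Y(\tilde b)$. Then $|\langle q,Z'\rangle|\le E$ and $\big|\|q\|^2-\langle q,Y'(g)\rangle\big|\le E$.

Now use the identities

$$\langle q,Z'\rangle=\tfrac12\big(\|Y(b)\|^2-\|Y(\tilde b)\|^2\big)+(s-\tfrac12)\|Z'\|^2,$$
$$s(1-s)\|Z'\|^2=s\|Y(b)\|^2+(1-s)\|Y(\tilde b)\|^2-\|q\|^2 .$$

By (iii) and (iv), they give $|s-\frac12|\,\|Z'\|^2\le4E$ and $s(1-s)\|Z'\|^2\le2E$. Since $s(1-s)+\frac12|s-\frac12|\ge\frac14$, we get $\|Z'\|^2\le16E$.

*Removing the projection.* Write $Z-Z'=\sum_i\gamma_iv^i$, with $v^i=a_i\,o\,b$ and $\sum_i\gamma_i=0$. By (A) and (S),

$$\|Z-Z'\|^2=\langle Z-Z',Z\rangle\le\|\gamma\|_1\rho_m\|Z\|\le\tfrac13\|Z-Z'\|\,\|Z\| .$$

Hence $\|Z\|^2\le\frac98\|Z'\|^2\le18E$, and $\rho_{m+4}\le2\|Z\|\le10\sqrt\varepsilon\,\rho_m$. ∎

**Lemma 4.** *If layer $m$ has an $\varepsilon$-ladder, $m+2<m'\le n$, and $\rho_{m'}\le\varepsilon\rho_{m+2}/200$, then layer $m'$ has a $\frac34\varepsilon$-ladder.*

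*Proof.* By (C), choose internally disjoint routes $b_1,b_2$ from a common node of layer $m+1$, with difference $Z$ satisfying $\|Z\|\ge\rho_{m+2}/2$. Extend $a_k$ along both routes to layer $m'$. Extend all other members along one common route that avoids them. This gives a prefix set $A'$ in which each of the two extensions of $a_k$ is alone at its endpoint.

*Property (S).* First complete the two new members along $b_1$ and $b_2$, and the others arbitrarily. Let $\gamma$ be a coefficient vector with sum zero, whose entries on the two new members are $\gamma'$ and $\gamma''$. Put $N=\sum_{i<k}|\gamma_i|+|\gamma'+\gamma''|$.

The resulting combination is $X+\gamma'Z$, where $X$ is a zero-sum combination of completions of $A$ with coefficient norm $N$. Write $V=\|X+\gamma'Z\|$. Property (S) for $A$ and fact (A) give, respectively,

$$V\ge3\rho_mN-|\gamma'|\,\|Z\|,\qquad V\ge|\gamma'|\,\|Z\|-\rho_mN .$$

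Adding the first inequality to twice the second, and using $\rho_m\ge\|Z\|$, we get $3V\ge\|Z\|(N+|\gamma'|)\ge\|Z\|\,\|\gamma\|_1/2$. Changing a completion moves it by at most $\rho_{m'}$. So for all completions,

$$\Big\|\sum_i\gamma_iv^i\Big\|\ge\Big(\frac{\rho_{m+2}}{12}-\rho_{m'}\Big)\|\gamma\|_1\ge\frac{\rho_{m+2}}{13}\|\gamma\|_1\ge3\rho_{m'}\|\gamma\|_1. \tag{6}$$

*Property (W).* Let $F$ and $G$ be faces extending $A'$. Write $p_F=\sum_i\alpha_iv^i$ and $p_G=\sum_i\beta_i\tilde v^i$, with completions $v^i\in F$ and $\tilde v^i\in G$. The point $x=\sum_i\beta_iv^i$ lies in $F$, and $x-p_G$ is an average of moves after layer $m'$. By (3) and (A),

$$\langle p_F,p_F-p_G\rangle=\langle p_F,x-p_G\rangle\le\rho_{m'}^2 .$$

Adding the symmetric bound gives $\|p_F-p_G\|\le\sqrt2\rho_{m'}$, so $\|p_F-x\|\le3\rho_{m'}$. By (6), $\|\alpha-\beta\|_1\le39\rho_{m'}/\rho_{m+2}\le\varepsilon/4$.

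Fix $F$. It also extends $A$, so one of the two new members has weight at most $\varepsilon/2$ in $p_F$. That member has weight at most $\frac34\varepsilon$ in every $p_G$. ∎

*Proof of Theorem 3.* **Lower bounds.** By Lemma 1 we may assume that $\mathcal P_n$ is weakly centered.

Mark the $6K$ blocks of largest scale. Some run of $\Omega(n)$ consecutive blocks is unmarked, and it has at least $3K$ marked blocks on one side. Reversing the network if necessary, assume that they precede it.

Put $S_j=\sum_{k>j}\tau_k^2$ and $\theta=2304/2305$. Within the run, Lemma 2 gives $S_j\le48^2(S_{j-1}-S_j)$, that is, $S_j\le\theta S_{j-1}$. Therefore

$$\rho_{m_{j+k}}^2\le48^2S_{j+k-1}\le48^2\theta^{k-1}\rho_{m_j}^2 .$$

So within the run, $\rho$ falls by any prescribed constant factor in a constant number of layers. Start with a $1$-ladder in the first block of the run, and apply Lemma 4 a constant number of times. This yields a $10^{-11}$-ladder in a layer $m^*$ with $n-m^*=\Omega(n)$.

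Suppose now that a layer $m\le n-14$ has an $\varepsilon$-ladder with $\varepsilon\le10^{-11}$. Lemma 3, applied in layers $m+2$, $m+6$ and $m+10$, gives

$$\rho_{m+14}\le1000\,\varepsilon^{3/2}\rho_{m+2}\le\varepsilon\rho_{m+2}/200 .$$

By Lemma 4, layer $m+14$ has a $\frac34\varepsilon$-ladder. After $k=\lfloor(n-m^*)/14\rfloor=\Omega(n)$ repetitions we have a $(3/4)^k$-ladder, and

$$\rho_{m^*+14k}\le(3/4)^{k(k-1)/2}\rho_{m^*}.$$

A nonzero move has squared Euclidean norm between $4$ and $2(n+1)$. The condition number of $L$ is therefore $2^{\Omega(n^2)}$.

Finally, let $F$ extend the last ladder and take $\nu=-Lp_F$. The surrogate returns $p_F$, and by (3) every path of $F$ is optimal for $\nu$. Charge one unit for visiting $\ell$. An optimal path for $\nu$ then has regret $1$, while $p_F$ has regret at most $(3/4)^k$. Hence $C(\hat w_L)\ge(4/3)^k$.

**Upper bounds.** Give the arcs entering layer $i$ the diagonal entry $\omega_i=4^{-i^2}$, counting the sink as layer $n+1$. Then $\sum_{j>i}\omega_j\le8^{-i}\omega_i$.

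Let $x=\hat w_L(\nu)$, and let $v$ be an optimal path for $\nu$, with arcs $e_1,\dots,e_{n+1}$. Every path $p$ in the support of $x$ minimizes $(\nu+Lx)^\top w$. Since $\nu^\top v\le\nu^\top p$, it follows that $(Lx)^\top v\ge(Lx)^\top p$.

We show by induction that $x_{e_i}\ge8^{-i}$. The node reached by the first $i-1$ arcs carries flow at least $8^{-(i-1)}$, so some arc leaving it carries at least $2\cdot8^{-i}$. Let $p$ follow $v$ to that node, take that arc, and continue within the support. Then

$$\omega_ix_{e_i}+\sum_{j>i}\omega_j\ge2\cdot8^{-i}\omega_i,$$

which proves the claim. Thus $x$ is a convex combination of paths with weight at least $8^{-(n+1)}$ on $v$, and $r_u(x)\ge8^{-(n+1)}r_u(v)$ for every $u$. ∎

## 4. Extension to Input-Dependent Matrices

We now let $L(\nu)$ be any continuous function of the forecast. All norms in this section are Euclidean. Put $\chi(\kappa)=(\kappa+1)/(2\sqrt\kappa)$.

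**Theorem 4 (Upper bound).** *Suppose that, within its affine hull, $\mathcal P$ contains the ball of radius $r_-$ about $c$ and lies in the ball of radius $r_+$ about $c$. If $\chi(\overline\lambda/\underline\lambda)>r_+/r_-$, then some continuous symmetric $L(\cdot)$ with eigenvalues in $[\underline\lambda,\overline\lambda]$ has*
$$C(\hat w_L)\le2+\max\{d,\ r_+/r_-\}.$$

For $\mathcal P_n$, anchored at the uniform flow, we can take $r_-=1/16$ and $r_+=\sqrt{n+1}$. Thus $\kappa=1024(n+1)$ gives $C=O(n)$, in contrast with Theorem 3. For doubly stochastic matrices, $\kappa=4n^3$ gives $C=O(n^2)$. This is an existence result, and we do not claim that $L(\nu)$ is cheap to evaluate.

*Proof.* Work in the affine hull, with $c=0$, and extend $L$ by a scalar on the orthogonal complement.

Let $\xi(\nu)$ be the mean of the density proportional to $e^{-\nu^\top w/\delta}$ on $\mathcal P$, a map used by Kalai and Vempala (2006) and Bubeck and Eldan (2015). Take polar coordinates about an optimum $v$ of $\nu$. On a maximal segment $v+t(w-v)$, $t\in[0,1]$, the conditional density is proportional to $t^{d-1}e^{-at}$, where $a=r_\nu(w)/\delta\ge0$. Monotonicity of $e^{-at}$ gives $\mathbb Et\le d/(d+1)$, and integration by parts gives $\mathbb E[at]\le d$. Hence

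$$\xi(\nu)\in\tfrac1{d+1}v+\tfrac d{d+1}\mathcal P,\qquad r_\nu(\xi(\nu))\le d\delta. \tag{7}$$

Put $t_0=r_+\sqrt{\underline\lambda\overline\lambda}$ and $\mu=(\underline\lambda+\overline\lambda)/2$. The hypothesis says that $t_0<\mu r_-$.

*Large forecasts.* For $\|\nu\|\ge t_0$, put $x(\nu)=\xi(\nu)$ and $y=-t_0\nu/\|\nu\|$. By (7), $x^\top y\ge t_0r_--d\delta$. So for small $\delta$,

$$\|y\|^2+\underline\lambda\overline\lambda\|x\|^2\le2t_0^2\le2\mu\,x^\top y .$$

It follows that $e=y-\mu x$ has norm at most $\frac12(\overline\lambda-\underline\lambda)\|x\|$. Define

$$L(\nu)=\mu I+\frac{ex^\top+xe^\top-(e^\top x)I}{\|x\|^2}.$$

The second term has operator norm $\|e\|/\|x\|$, so the eigenvalues lie in $[\underline\lambda,\overline\lambda]$. Also $L(\nu)x=y$. Optimality of $\hat w=\hat w_L(\nu)$ now gives

$$\underline\lambda\|x-\hat w\|^2\le(\nu+y)^\top(x-\hat w)=(1-t_0/\|\nu\|)\,\nu^\top(x-\hat w)\le d\delta .$$

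*Small forecasts.* For $\nu=t\nu_0$, with $\|\nu_0\|=t_0$ and $0<t<1$, put $L(\nu)=L(\nu_0)$ and $x(\nu)=t\xi(\nu_0)$. Then $\hat w_L(\nu)=x(\nu)$. Put $x(0)=0$. To make $L$ continuous at zero, interpolate linearly to $\mu I$ on the ball $\|\nu\|\le\delta$. On that ball both $\hat w_L$ and $x$ have norm at most $\delta/\underline\lambda$.

*Conclusion.* Let $s=\max\{d,r_+/r_-\}$. For each optimum $v$ of $\nu$, the convex set $\frac1{1+s}v+\frac s{1+s}\mathcal P$ contains $0$. By (7) it therefore contains $x(\nu)$. So $C(x(\cdot))\le1+s$. As $\delta\to0$, the difference $\hat w_L-x$ tends to zero uniformly, and (2) completes the proof. ∎

**Theorem 5 (Lower bound).** *For $d\ge2$ and $1\le k<d$, there is a full-dimensional polytope in $\mathbb R^d$ with the following property. On every invertible affine image of it, for every anchor in that image and every continuous $L(\cdot)$ as in Section 2:*

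1. *$C(\hat w_L)=\infty$ if $\chi(\kappa)\le k$;*
2. *$C(\hat w_{L,T})=\infty$ if $1\le T\le k^2$, for any $\kappa$ and any step size $\eta\le1/\overline\lambda$.*

By John (1948), every $d$-dimensional convex body has an affine image that lies between concentric balls with ratio of radii $d$. Theorems 4 and 5 therefore meet at $\chi(\kappa)=d$, that is, at

$$\kappa_d=\big(d+\sqrt{d^2-1}\big)^2 .$$

Above $\kappa_d$, every polytope admits transfer constant at most $d+2$ in suitable coordinates. Below it, some polytope admits no finite value in any coordinates. Taking $k^2=d^2-1$ also shows that depth $d^2$ can be necessary.

*Proof.* Suppose that the transfer constant is finite in either case. The surrogate returns $c$ at $\nu=0$, where every point is optimal, so $c$ is interior. We first show that each facet $G$, with outer normal $g$, contains a point $x$ with

$$\|x-c\|\,\|g\|\le k\,g^\top(x-c). \tag{8}$$

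Take $c=0$ and $\nu=-tg$ with $t>0$. If the surrogate's output lies on a facet, that facet must contain every optimum of $\nu$, and so must be $G$.

*Converged surrogate.* The unconstrained minimizer $tL(-tg)^{-1}g$ starts at $0$, is continuous in $t$, and is unbounded. It therefore meets the boundary, at a point $x\in G$ with $Lx=tg$. The relation $(L-\underline\lambda I)(\overline\lambda I-L)\succeq0$ gives Kantorovich's inequality $\|x\|\|Lx\|\le\chi(\kappa)\,x^\top Lx$. This proves (8).

*Depth $T$.* Rescale so that $\eta=1$, and put $M=I-L\succeq0$ and $f=tg$. By the same continuity argument, the last point before projection, $Mw_{T-1}+f$, lies on the boundary for some $t>0$. It then equals $x=w_T\in G$.

With $e_s=w_s-w_{s-1}$, step $s$ lowers $\frac12w^\top Lw-f^\top w$ by at least $\frac12(\|e_s\|^2+e_s^\top Me_s)$. Summing over the steps,

$$2f^\top x\ge x^\top Lx+e_T^\top Me_T+\|x\|^2/T .$$

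Moreover $f=Lx+Me_T$, so convexity in an eigenbasis of $L$ gives $\|f\|^2\le x^\top Lx+e_T^\top Me_T$. Hence $f^\top x\ge\|f\|\|x\|/\sqrt T$, which proves (8).

*The polytope.* Let $\ell_0,\dots,\ell_d$ be barycentric coordinates on a simplex, with indices modulo $d+1$. For small $\delta>0$, choose a $(d-1)$-simplex $G_i$ in the relative interior of the facet $\{\ell_{i+1}=0\}$, with $\ell_i\ge1-\delta^2$ on $G_i$. Let $\mathcal P$ be the convex hull of the $G_i$. Each $G_i$ is a facet of $\mathcal P$.

In any affine image, put $N_i=\|\nabla\ell_i\|$ and $c_i=\ell_i(c)>0$. By (8), some $x^i\in G_i$ has $\|x^i-c\|N_{i+1}\le kc_{i+1}$. Also $\|x^i-c\|N_i\ge1-\delta^2-c_i$. Thus

$$(1-\delta^2-c_i)\,N_{i+1}\le k\,c_{i+1}N_i. \tag{9}$$

Suppose first that all $c_i\le1-\delta$. Then $1-\delta^2-c_i\ge(1-\delta)(1-c_i)$. The arithmetic–geometric mean inequality gives $\prod_i(1-c_i)\ge d^{d+1}\prod_ic_i$. Multiplying (9) over $i$ now yields $k\ge(1-\delta)d$, which is false for small $\delta$.

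Otherwise, say $c_0>1-\delta$, so that $c_i<\delta$ for $i\ge1$. For small $\delta$, (9) gives $N_2,\dots,N_d\le2k\delta N_1$, and then $N_0\le2kN_d\le4k^2\delta N_1$. But $\sum_i\nabla\ell_i=0$, so $N_1\le\sum_{j\ne1}N_j$. This is again false for small $\delta$. In both cases the required $\delta$ depends only on $d$ and $k$. ∎

**Conclusions.** For converged surrogates, learning a constant matrix cannot give a worst-case transfer guarantee on large matching problems. On layered shortest paths it can do so only with condition number $2^{\Omega(n^2)}$. Dependence on the forecast removes both obstacles, with a sharp worst-case threshold for the condition number.

The constants in Theorems 2 and 3 are large and have not been optimized. At a fixed depth, those theorems yield only the bound of Corollary 2. Nonsymmetric matrices and approximate projections are not covered.
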